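# A Short Proof of the Minimax Rates over Geometric Decay Spaces

Claude

*Autonomous unpublished manuscript*

Xue and Zou (2012) determined the minimax rates for estimating a large covariance matrix with geometrically decaying entries under the matrix $\ell_1$ norm. Their proof calls on four separate arguments of Cai and Zhou (2012a), one for each bound. This note proves the whole theorem from first principles. One exponential moment gives both upper bounds, and one application of the Cauchy–Schwarz inequality gives both lower bounds.

## 1. Rates over Geometric Decay Spaces

We work in the regime $\log p\ll n<p$ of Xue and Zou, with the norm $\|A\|_1=\max_j\sum_i|a_{ij}|$. For fixed $\rho,M>0$ and $0<\eta<1$, their parameter spaces are

$$\mathcal A_\eta(\rho,M)=\{\Sigma:\ |\sigma_{ij}|\le M\eta^{|i-j|}\text{ for }i\ne j,\ \max_i\sigma_{ii}\le\rho\},$$

$$\mathcal B_\eta(\rho,M)=\{\Sigma:\ |\sigma_{[\ell]j}|\le M\eta^{\ell}\text{ for all }\ell,j,\ \max_i\sigma_{ii}\le\rho\}.$$

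Here $\sigma_{[\ell]j}$ is the $\ell$th largest entry of column $j$ in magnitude. Our proof is valid whether or not the diagonal entry takes part in this ranking.

The observations $X_1,\dots,X_n$ are i.i.d. with unknown mean and covariance $\Sigma$. As in Cai and Zhou (2012b), they are subgaussian: for a fixed $\tau>0$,

$$\Pr\{|v^T(X_1-\mathrm EX_1)|>t\}\le e^{-t^2/(2\tau)}\qquad(t>0,\ \|v\|_2=1).\tag{1.1}$$

A normal law satisfies (1.1) when $\lambda_{\max}(\Sigma)\le\tau$. The choice $\tau=\rho+2M/(1-\eta)$ therefore admits every normal law with covariance in either space. The suprema below may be taken over the laws satisfying (1.1) or over the normal laws.

Put

$$\delta=\sqrt{\frac{\log p}{n}},\qquad k=\Big\lfloor\frac{\log\delta}{\log\eta}\Big\rfloor,\qquad \Sigma^*=(\sigma^*_{ij})=\frac1n\sum_{l=1}^n(X_l-\bar X)(X_l-\bar X)^T.$$

The thresholding estimator (Bickel and Levina (2008b)) has entries $\sigma^*_{ij}I(|\sigma^*_{ij}|\ge\gamma\delta)$ for a sufficiently large constant $\gamma$. Any fixed $\gamma\ge256\tau^2+10$ will do.

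For banding and tapering we allow every estimator with entries $w_{ij}\sigma^*_{ij}$, where

$$0\le w_{ij}\le1,\qquad w_{ij}=1\text{ if }|i-j|\le k,\qquad w_{ij}=0\text{ if }|i-j|>3k.\tag{1.2}$$

This covers the banding of Bickel and Levina (2008a) and the tapering of Cai, Zhang and Zhou (2010) at any bandwidth between $2k$ and $3k$. For large $n$ it includes the bandwidth $\log(n/\log p)/\log(1/\eta)$ chosen by Xue and Zou.

**Theorem 1** (Xue and Zou (2012)). *Over $\mathcal B_\eta(\rho,M)$,*

$$\inf_{\hat\Sigma}\sup_{\mathcal B_\eta(\rho,M)}\mathrm E\|\hat\Sigma-\Sigma\|_1^2\asymp\frac{\log p}{n}\log^2\Big(\frac n{\log p}\Big),\tag{1.3}$$

*and the thresholding estimator achieves this rate. Over $\mathcal A_\eta(\rho,M)$,*

$$\inf_{\hat\Sigma}\sup_{\mathcal A_\eta(\rho,M)}\mathrm E\|\hat\Sigma-\Sigma\|_1^2\asymp\frac{\log p}{n}\log\Big(\frac n{\log p}\Big),\tag{1.4}$$

*and every estimator with weights (1.2), including banding and tapering, achieves this rate.*

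The proof in the Appendix gives slightly more. It uses $n<p$ only through $\log n=O(\log p)$, so it is enough that $p\ge n^\beta$ for some fixed $\beta>0$. It also shows that the lower bounds hold with probability tending to one, and not only in expectation.

## 2. Are Four Arguments Needed?

The closest earlier simplification we know is that of Rigollet and Tsybakov (2012). For sparse matrices they replace the mixture calculation of Cai and Zhou by a packing lemma, a Kullback–Leibler bound and a theorem on testing many hypotheses. Their construction adapts to the lower bound in (1.3), and leaves the other three bounds to be proved separately. Table 1 compares the routes.

**Table 1.** Ingredients of the proofs. CZ stands for Cai and Zhou (2012a).

| Bound | Earlier route | This note |
|---|---|---|
| Upper, $\mathcal B_\eta$ | Inequality (3.6) of CZ and their moment bound for a remainder matrix | (A.2) for coordinate vectors |
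| Upper, $\mathcal A_\eta$ | Proof of Theorem 5 of CZ, for tapering | (A.2) for sign vectors |
| Lower, $\mathcal B_\eta$ | Le Cam's lemma and a mixture affinity (CZ, Section 2.1), or the packing argument above | (A.5) with $r=k$ |
| Lower, $\mathcal A_\eta$ | Fano's lemma (CZ, Section 2.2) | (A.5) with $r=1$ |

For the upper bounds we control the amount by which the noise exceeds a given level. This gives the expected loss directly, with no exceptional event to handle afterwards. A column sum is a maximum over finitely many signs, so we also avoid the block decomposition and spectral norm bounds used for tapering by Cai, Zhang and Zhou (2010).

For the lower bounds we perturb a multiple of the identity by a star with $k$ edges. In $\mathcal A_\eta$ we hide one location, that of the whole star. In $\mathcal B_\eta$ we hide $k$ locations, one for each leaf. Hiding $r$ locations forces a risk of order $kr\delta^2$, which accounts for both rates. Only one likelihood ratio at a time has to be integrated, and no packing has to be extracted.

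The contribution is this common reduction; the individual devices are known. The star perturbations come from Cai and Zhou (2012a), and their sizes are, up to constants, those of Xue and Zou. Counting neighbours instead of packing appears in Duchi and Wainwright (2013). Our Cauchy–Schwarz step is an elementary form of the chi-squared small-ball bound of Chen, Guntuboyina and Zhang (2016). The pairing of observations is due to Hoeffding (1963). Placing one signal in each block is a familiar device for sparse normal means, and (A.3) is a variant of the usual deterministic thresholding bound. None of these results is assumed below.

## Appendix

**Proof of Theorem 1.** Constants $C,C_0$ depend only on $\rho,M,\eta,\tau,\gamma$, and $n$ is taken large. Since $\delta\to0$ and $n<p$,

$$\eta^{k+1}<\delta\le\eta^k,\qquad k\asymp\log\Big(\frac n{\log p}\Big),\qquad 1\le k\le C\log p,\qquad k\delta^2\to0.\tag{A.1}$$

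The rates to be proved are thus $k^2\delta^2$ in (1.3) and $k\delta^2$ in (1.4).

**Upper bounds.** Let $\Delta=\Sigma^*-\Sigma$, $b=8\tau$ and $K=2b^2+1$. We claim that if $Z$ is the maximum of $|u^T\Delta v|$ over $N$ fixed pairs of unit vectors, then

$$\mathrm E(Z-s\delta)_+^2\le Np^{K-s}\delta^2\qquad(s\ge0).\tag{A.2}$$

Bounding a maximum by a sum, it suffices to treat one pair $(u,v)$. By translation invariance we may assume $\mathrm EX_1=0$. For $l\le h=\lfloor n/2\rfloor$, the variables

$$Y_l=\tfrac12\,u^T(X_{2l-1}-X_{2l})(X_{2l-1}-X_{2l})^Tv$$

are i.i.d. with mean $\mu=u^T\Sigma v$.

Integrating (1.1) gives $\mathrm Ee^{W^2/(4\tau)}\le2$ for each $W$ among $u^TX_1,u^TX_2,v^TX_1,v^TX_2$. Since $|Y_1|/b$ is at most the average of these four exponents, convexity gives $\mathrm Ee^{|Y_1|/b}\le2$. Hence $|\mu|\le b$, and for $|t|\le1/b$ the exponential series gives

$$\mathrm Ee^{tY_1}\le1+t\mu+b^2t^2\,\mathrm E(e^{|Y_1|/b}-1)\le e^{t\mu+b^2t^2}.$$

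The average of $h^{-1}\sum_lY_l$ over all orderings of the sample is $\frac n{n-1}u^T\Sigma^*v$. So $n\delta\,u^T\Delta v$ is the corresponding average of $t\sum_l(Y_l-\mu)-\delta\mu$, where $t=(n-1)\delta/h\le2\delta\le1/b$. Applying Jensen's inequality for each sign, and using $n\delta^2=\log p$, we get

$$\mathrm E\,p^{|u^T\Delta v|/\delta}=\mathrm Ee^{n\delta|u^T\Delta v|}\le2e^{hb^2t^2+b\delta}\le2e^{1/2}p^{2b^2}\le p^K.$$

Now (A.2) follows from $x_+^2\le p^x$ at $x=|u^T\Delta v|/\delta-s$.

*Thresholding.* Let $\lambda=\gamma\delta$. For real $x,\sigma$ and $z=|x-\sigma|$,

$$\big|xI(|x|\ge\lambda)-\sigma\big|\le\min(|\sigma|,2\lambda)+(2z-\lambda)_+.\tag{A.3}$$

Indeed, if $|x|\ge\lambda$, the left side is $z=(\lambda-z)+(2z-\lambda)$, and $\lambda-z\le\min(|\sigma|,\lambda)$. If $|x|<\lambda$, the left side is $|\sigma|$, and $|\sigma|\le\lambda+z\le2\lambda+(2z-\lambda)_+$.

Take $\Sigma\in\mathcal B_\eta(\rho,M)$ and sum (A.3) over a column. Bound the minimum by $2\lambda$ for the diagonal entry and the $k$ largest other entries, and by $|\sigma_{ij}|$ for the rest. This gives

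$$\|\hat\Sigma-\Sigma\|_1\le2(k+1)\gamma\delta+\frac{M\eta^{k+1}}{1-\eta}+2p\Big(\max_{i,j}|\Delta_{ij}|-\frac{\gamma\delta}2\Big)_+.$$

By (A.1), the first two terms total at most $Ck\delta$. By (A.2) with $N=p^2$, the last has second moment at most $4p^{4+K-\gamma/2}\delta^2\le4\delta^2$, since $\gamma\ge2K+8$. The risk is therefore at most $Ck^2\delta^2$.

*Banding and tapering.* Take $\Sigma\in\mathcal A_\eta(\rho,M)$. The set $J_j=\{i:|i-j|\le3k\}$ has at most $7k$ elements, and

$$\sum_{i\in J_j}|\Delta_{ij}|=|J_j|^{1/2}\max_u u^T\Delta e_j,$$

where $u$ ranges over the unit vectors with entries $\pm|J_j|^{-1/2}$ on $J_j$. Let $Z$ be the maximum of $|u^T\Delta e_j|$ over all these pairs $(u,e_j)$, $1\le j\le p$. By (A.1) there are at most $p2^{7k}\le p^{C_0}$ pairs, so (A.2) with $s=K+C_0$ gives $\mathrm EZ^2\le2(s^2+1)\delta^2$.

Since $\hat\sigma_{ij}-\sigma_{ij}=w_{ij}\Delta_{ij}-(1-w_{ij})\sigma_{ij}$, condition (1.2) yields

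$$\|\hat\Sigma-\Sigma\|_1\le\sqrt{7k}\,Z+\frac{2M\eta^{k+1}}{1-\eta}.$$

The risk is therefore at most $Ck\delta^2$.

**Lower bounds.** A *star* with centre $j$ and leaf set $S$, where $|S|=k$ and $j\notin S$, is the matrix $H=e_j\mathbf 1_S^T+\mathbf 1_Se_j^T$. Its edges are the pairs $\{i,j\}$ with $i\in S$, and its nonzero eigenvalues are $\pm\sqrt k$. For $r\in\{1,k\}$ put

$$\epsilon=\min\{\rho,M\eta,\tau/2\},\qquad a=\frac\delta4\sqrt{\frac rk},\qquad\Sigma_H=\epsilon(I_p+aH).$$

The eigenvalues of $\Sigma_H/\epsilon$ other than $1$ are $1\pm\theta$, where $\theta^2=ka^2=r\delta^2/16\le1/2$ by (A.1). Thus $\Sigma_H$ is positive definite and $N(0,\Sigma_H)$ satisfies (1.1). Since $a\le\delta\le\eta^k$, its entries obey

$$\sigma_{ii}\le\min(\rho,M\eta),\qquad|\sigma_{ij}|\le M\eta^{k+1}\quad(i\ne j).\tag{A.4}$$

Write $P_H$ for the law of a sample of size $n$ from $N(0,\Sigma_H)$.

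Let $\mathcal F$ be a nonempty family of stars in which each member shares more than $k/2$ edges with at most a fraction $p^{-r/4}$ of the family, itself included. We claim that every estimator satisfies

$$\max_{H\in\mathcal F}P_H\Big(\|\hat\Sigma-\Sigma_H\|_1\ge\frac{\epsilon\delta\sqrt{kr}}{16}\Big)\ge1-p^{-r/16}.\tag{A.5}$$

In particular, its maximum risk is at least $\epsilon^2kr\delta^2/512$ for large $n$.

Let $G_H=\{\|\hat\Sigma-\Sigma_H\|_1<\epsilon ak/4\}$, the complement of the event in (A.5). If $G_H$ and $G_{H'}$ both occur, then $\|H-H'\|_1<k/2$. The column at the centre of $H$ then shows that $H$ and $H'$ share more than $k/2$ edges. So at every sample point, at most a fraction $p^{-r/4}$ of the events $G_H$ occur.

Let $L_H=dP_H/dP_0$, where $P_0$ is the law of a sample from $N(0,\epsilon I_p)$. If $\phi_v$ denotes the $N(0,v)$ density, a Gaussian integral gives $\int\phi_{1\pm\theta}^2/\phi_1=(1-\theta^2)^{-1/2}$. Rescaling and diagonalizing $H$, we obtain

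$$\mathrm E_0L_H^2=(1-\theta^2)^{-n}\le e^{2n\theta^2}=p^{r/8}.$$

The Cauchy–Schwarz inequality, applied jointly in $H$ and the sample, now gives

$$\frac1{|\mathcal F|}\sum_HP_H(G_H)=\mathrm E_0\frac1{|\mathcal F|}\sum_HL_HI(G_H)\le\big(p^{r/8}\,p^{-r/4}\big)^{1/2}=p^{-r/16},$$

which proves (A.5).

It remains to choose the two families. Set $m=\lfloor p/(k+1)\rfloor$. By (A.1), $m\ge4\sqrt p$ for large $n$.

*The space $\mathcal B_\eta(\rho,M)$.* Take $r=k$. Fix $k$ disjoint blocks of $m$ indices in $\{1,\dots,p-1\}$, and let $\mathcal F$ consist of the stars with centre $p$ and one leaf in each block. A column of $\Sigma_H$ has at most $k$ nonzero off-diagonal entries, so (A.4) gives $\Sigma_H\in\mathcal B_\eta(\rho,M)$. By a union bound over sets of blocks, the fraction of $\mathcal F$ agreeing with a given member in more than $k/2$ blocks is at most $2^km^{-k/2}\le p^{-k/4}$. Hence (A.5) gives a lower bound of order $k^2\delta^2$, and (1.3) follows.

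*The space $\mathcal A_\eta(\rho,M)$.* Take $r=1$. Fix $m$ disjoint intervals of $k+1$ consecutive indices, and let $\mathcal F$ consist of the $m$ stars that join the first index of an interval to its other indices. Entries of $\Sigma_H$ vanish for $|i-j|>k$, so (A.4) gives $\Sigma_H\in\mathcal A_\eta(\rho,M)$. Distinct members share no edge, and $1/m\le p^{-1/4}$. Hence (A.5) gives a lower bound of order $k\delta^2$, and (1.4) follows. $\square$
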